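# The cost of nonseparability in coordinate descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f+\psi$ over $\mathbb R^n$. The function $f$ is convex, has a coordinate-wise $L$-Lipschitz gradient, and is accessed one partial derivative at a time. The function $\psi$ is convex and has an available proximal operator. Let $\kappa=LR^2/\epsilon$, where $R$ bounds the distance to a solution and $\epsilon$ is the accuracy. For separable $\psi$, it is known that $\tilde O(n+n\sqrt\kappa)$ partial derivatives suffice. We prove that no randomized method has this complexity without separability. At $\kappa=1$, $\tilde\Omega(n^{6/5})$ partial derivatives are necessary, even if polynomially many proximal steps are free. If $\psi$ is the indicator of one fixed subspace known to the method, $\tilde\Omega(n^{7/6})$ are still necessary. Both bounds hold for strongly convex problems with coordinate condition number five. We also find the least $\theta$ for which a bound $\tilde O(n+n^\theta\sqrt\kappa)$ can hold for all $\kappa>0$. It is $5/4$ for subspace constraints and $3/2$ for general $\psi$.

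**Keywords:** convex optimization, coordinate descent, nonseparable objective, oracle complexity, lower bounds.

## 1 Introduction

The subject of this paper is the number of partial derivatives needed to solve
$$F^*=\min_{x\in\mathbb R^n}F(x):=f(x)+\psi(x).\tag{1}$$
Here $\psi$ is proper, closed and convex, and $f$ is convex and differentiable, with
$$|\partial_if(x+te_i)-\partial_if(x)|\le L|t|\qquad\forall x\in\mathbb R^n,\ t\in\mathbb R,\ i=1,\dots,n.\tag{2}$$
Suppose that a solution has norm at most $R$, and put $\kappa=LR^2/\epsilon$. The full gradient is $nL$-Lipschitz [17], so the accelerated proximal gradient method [3] reaches accuracy $\epsilon$ with $O(n+n^{3/2}\sqrt\kappa)$ partial derivatives. If $\psi$ is separable, accelerated coordinate descent [6, 12], applied after adding a small quadratic, needs only $\tilde O(n+n\sqrt\kappa)$. This saving of $\sqrt n$ is the main theoretical argument for coordinate methods. We ask whether it can be kept when $\psi$ is not separable.

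*Previous work.* Aberdam and Beck [1] run accelerated coordinate descent on the Forward-Backward envelope of (1), for $f$ quadratic with Hessian $A$. Chorobura and Necoara [5] give a smoothing framework that also contains the Moreau and Douglas-Rachford envelopes and Nesterov's smoothing. For the Forward-Backward envelope, their coordinate constants are $1/\gamma-A_{ii}$ with $\gamma<1/\lambda_{\max}(A)$. The global constant therefore remains in the rate.

A second approach reduces the variance of coordinate estimates of the gradient [9, 8]. For $M$-smooth, $\mu$-strongly convex $f$ and general $\psi$, the accelerated method of [8] uses $O(n\sqrt{\lambda_{\max}(M)/\mu}\,\log(1/\epsilon))$ partial derivatives. Again, $\lambda_{\max}(M)$ can be $n$ times the largest coordinate constant.

Lower bounds for coordinate methods under span or support restrictions appear in [13, 14]. Lower bounds for unrestricted methods with exact scalar answers were recently obtained for function values of nonsmooth functions [11, 21]. We know of no published bound that separates separable from nonseparable $\psi$ in (1).

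*Contributions.* Our lower bounds apply to all randomized methods, with exact real answers and queries anywhere in $\mathbb R^n$.

(i) There is a fixed subspace whose indicator forces $\tilde\Omega(n^{7/6}\kappa^{1/3})$ partial derivatives for $\kappa\le1$ (Theorem 1).

(ii) For a convex set accessed by projections, $\tilde\Omega(n^{6/5}\kappa^{1/5})$ partial derivatives are necessary for $\kappa\le1$ (Theorem 2). Both bounds have strongly convex versions (Corollary 1).

(iii) We give a method with complexity $\tilde O(n+n^{5/4}\sqrt\kappa)$ for subspace constraints (Theorem 3). Together with (i) and (ii), it determines the optimal exponents in Table 1 (Corollary 2).

| $\psi$ | Upper bound | Lower bound, $\kappa\le1$ | Least $\theta$ in $\tilde O(n+n^\theta\sqrt\kappa)$ |
|---|---|---|---|
| separable | $n+n\sqrt\kappa$ [12] | – | at most $1$ |
| indicator of a subspace | $n+n^{5/4}\sqrt\kappa$ (Thm 3) | $n^{7/6}\kappa^{1/3}$ (Thm 1) | $5/4$ |
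| general | $n+n^{3/2}\sqrt\kappa$ [3] | $n^{6/5}\kappa^{1/5}$ (Thm 2) | $3/2$ |

Table 1: Number of partial derivatives, up to logarithmic factors. The ranges of $\kappa$ are given in the theorems.

The exponents in the last column are exact for bounds that hold for all $\kappa>0$. At $\kappa=1$ a gap remains between the upper and lower bounds of the table. Also, our hard functions are not quadratic, and the lower bounds do not cover oracles that return function values or Hessian columns.

The construction borrows Nesterov's chain [18], the hiding of random directions behind thresholds [16, 20], and the use of a norm as a wall against large queries [4]. The new ingredient is a way to hide each direction of the chain. It is masked by Gaussian vectors at logarithmically many scales, and a partial derivative reveals these masks only locally.

*Content.* Section 2 bounds what local observations reveal about a hidden vector. Section 3 builds the hard problems, and Section 4 proves the lower bounds. Section 5 contains the method for subspace constraints and the optimal exponents.

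### 1.1 Preliminaries

Throughout, $\lambda=\log n$, and $n$ exceeds an absolute constant, which we do not try to optimize. The norm is Euclidean. We write $\delta_C$ for the indicator of $C$ and $\Pi_C$ for the projection onto $C$. The vector $x_G$ agrees with $x$ on the index set $G$ and is zero elsewhere.

**Definition 1.** A problem (1) is *admissible* if (2) holds, $0\in\operatorname{dom}\psi$, and $F$ has a minimizer of norm at most $R$. A *method* knows $n,L,R,\epsilon$. It may adaptively request $\partial_if(x)$ and $\operatorname{prox}_{\gamma\psi}(y)$ for any $i,x,y$ and $\gamma>0$, with unlimited computation and randomness. It *solves* a class of problems if, on each of them, its output satisfies $F(\hat x)-F^*\le\epsilon$ with probability at least $1/2$.

By rescaling $x$ and $F$, the complexity depends on $L,R,\epsilon$ only through $\kappa$.

If $\xi$ is a standard Gaussian vector and $h$ is $1$-Lipschitz, then
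$$\mathbb P(|h(\xi)-\mathbb Eh(\xi)|>\lambda)\le2e^{-\lambda^2/2}.\tag{3}$$
An event is *negligible* if its probability is at most $n^ce^{-\lambda^2/2}$ for an absolute constant $c$. Set
$$d=\lfloor n/(200\lambda)\rfloor .$$
The event $|\chi^2_d-d|>2\lambda\sqrt d$ is negligible, by the standard chi-square tail bound.

For $0\le j\le\log_2n$, fix a partition $\mathcal G_j$ of $\{1,\dots,n\}$ into $2^j$ groups of size at most $2n/2^j$. A vector is *$j$-local* if it is supported in one group of $\mathcal G_j$. The next lemma is a real, quantitative relative of the subspace designs of [7].

**Lemma 1.** There is a $d$-dimensional subspace $E\subset\mathbb R^n$ with the following property for every $j$. Let $X$ be spanned by at most $d$ vectors that are $j$-local. If a subspace $W\subseteq E$ satisfies $\operatorname{dist}(w,X)\le\|w\|/8$ for all $w\in W$, then $\dim W<n/2^j$.

The proof is in the appendix. In Sections 2–4, $E$ is this subspace and $P=\Pi_E$.

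## 2 Local observations of a hidden vector

Let $k=2^J\le n$. Take independent $v\sim N(0,P)$ and $a_0,\dots,a_J\sim N(0,I_n)$, and put
$$g=v+\sum_{j=0}^J\sqrt{k/2^j}\;Pa_j,\qquad \alpha=\lambda^2\sqrt{n/k}.\tag{4}$$
The mask $a_j$ has variance $k/2^j$ in $g$. By Lemma 1, $d$ local observations can remove it from fewer than $n/2^j$ directions. The product of these two quantities of information, $n/2^j$ directions at precision $2^j/k$, is $n/k$ at every level.

**Lemma 2.** An observer is given $g$ and any side information independent of $(v,a_0,\dots,a_J)$. For each $j$, it makes at most $d$ observations $\langle a_j,b\rangle$ with $j$-local $b$, adaptively and in any order. It then names a vector $x$. Then
$$\mathbb P(|\langle v,x\rangle|>\alpha\|x\|)\le4e^{-\lambda^2/2}.$$

*Proof.* Condition on the side information and regard $g$ as $d$ scalar observations. Each observation is a linear functional of a Gaussian vector, chosen using earlier answers only. The conditional law is therefore given by the usual Gaussian formulas. After $r$ observations, the conditional mean and covariance of $v$ satisfy
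$$\hat v_r=\hat v_{r-1}+\xi_rb_r,\qquad\Sigma_r=\Sigma_{r-1}-b_rb_r^T .$$
Here $b_r$ is determined by the past, and $\xi_r$ is standard normal given the past. We take $b_r=0$ for redundant or unused observations.

Let $X_j$ be the span of the vectors used to observe $a_j$. As an operator on $E$, the final covariance is $I-(I+N)^{-1}$, where
$$N=\sum_{j=0}^J\frac k{2^j}\,P(I-\Pi_{X_j})P .$$
Let $\nu_1\le\dots\le\nu_d$ be the eigenvalues of $N$ on $E$. For $r\ge n/k$, choose $j\le J$ with $n/r\le2^j<2n/r$. By Lemma 1, every $r$-dimensional subspace of $E$ contains a $w$ with $\operatorname{dist}(w,X_j)>\|w\|/8$. The min-max principle gives
$$\nu_r\ge \frac{k}{64\cdot2^j}\ge \frac{kr}{128n}.$$
Hence, for every sequence of observations,
$$\sum_r\|b_r\|^2=\operatorname{tr}(I+N)^{-1}\le\frac nk+\frac{128n}k\sum_{r\le d}\frac1r\le V:=\frac{300\lambda n}k.\tag{5}$$

For standard normal $\xi$, $c>0$ and $2c\|b\|^2<1$, direct integration gives
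$$\mathbb Ee^{c\|y+\xi b\|^2}\le(1-2c\|b\|^2)^{-1/2}\exp\Big(\frac{c\|y\|^2}{1-2c\|b\|^2}\Big).$$
Put $V_r=V+\sum_{s\le r}\|b_s\|^2$ and take $c=1/(2V_r)$. It follows that $V_r^{-1/2}\exp(\|\hat v_r\|^2/(2V_r))$ is a supermartingale. By (5), $V_r\le2V$. Markov's inequality then shows that the final mean $\hat v$ satisfies
$$\mathbb P(\|\hat v\|>\lambda\sqrt{2V})\le\sqrt2\,e^{-\lambda^2/2}.$$
Given the observations, $\langle v-\hat v,x\rangle$ is a centered Gaussian with variance at most $\|x\|^2$. The claim follows from (3) and $\lambda\sqrt{2V}+\lambda\le\alpha$. ∎

## 3 A family of hard problems

### 3.1 The smooth term

The building block is a Moreau envelope. For a scalar $s$ and a vector $y$, let
$$\Phi(s,y)=2\min_{s',y'}\big\{\max(s'^2,\|y'\|^2)+(s-s')^2+\|y-y'\|^2\big\}.$$

**Lemma 3.** The function $\Phi$ is convex and has a $4$-Lipschitz gradient. Moreover,
$$\Phi(s,y)\ge\max(s^2,\|y\|^2),\qquad\Phi(s,y)=\|y\|^2\ \text{ if }\ 2|s|\le\|y\|.\tag{6}$$

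*Proof.* It is four times the Moreau envelope, with parameter one, of the convex function $\frac12\max(s^2,\|y\|^2)$. Keeping only one argument of the maximum gives the lower bounds. The choice $(s',y')=(s,y/2)$ gives the equality. ∎

Fix an integer $T\ge2$ and $k=2^J$ such that
$$kT^3\lambda^8\le n.\tag{7}$$
For $t=1,\dots,T$, let $(v_t,a_{t,0},\dots,a_{t,J},g_t)$ be independent copies of the vectors in (4). Vectors $u_t\sim N(0,P)$ are specified in Assumption 1 below. Define
$$\ell_1(x)=\frac{d-\langle g_1,x\rangle}{\sqrt k},\qquad\ell_t(x)=\frac{\langle u_{t-1}-g_t,x\rangle}{\sqrt k}\quad(2\le t\le T).$$
With $\beta=4\lambda^2$ and $\mu=T(J+2)\beta^2$, put
$$f(x)=\mu\|x\|^2+\sum_{t=1}^Th_t(x),\qquad h_t(x)=\Phi(\ell_t(x),\beta x)+\sum_{j=0}^J\sum_{G\in\mathcal G_j}\Phi(\langle a_{t,j},x_G\rangle,\beta x_G).\tag{8}$$
We say that *stage $t$ is closed at $x$* if
$$2|\ell_t(x)|\le\beta\|x\|\quad\text{and}\quad2|\langle a_{t,j},x_G\rangle|\le\beta\|x_G\|\ \text{ for all }j,G .$$
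By (6), $h_t(x)\ge(J+2)\beta^2\|x\|^2$ everywhere, with equality where stage $t$ is closed. In particular, $f(x)\ge2\mu\|x\|^2$.

### 3.2 The constraint

We take $\psi=\delta_{C_T}$, where the sets $C_0,\dots,C_T$ are given in one of two ways.

**Assumption 1.** One of the following holds, with $p_0=0$.

A.1 We have $k\ge\sqrt n$, $u_t=v_t$, $p_t=\sum_{r\le t}v_r$, and $C_t=E$ for all $t$.

A.2 We have $k\ge\lambda^6T^2$, and the $u_t$ are independent of each other and of all other vectors. Moreover, $p_t=\sum_{r\le t}(v_r+u_r)$, $\rho_t=2\alpha(T-t)$, and $C_t=S_t\cap H_t$, where
$$S_t=\operatorname{conv}\bigcup_{0\le r\le t}\{x\in E:\|x-p_r\|\le\rho_r\},$$
$$H_t=\{x:\langle v_r-u_r,x\rangle\le d/(4T)\ \text{ for }1\le r\le t\}.$$

In both cases $0\in C_T\subseteq E$. Finally, set
$$R=2\sqrt{Td},\qquad\epsilon=\frac{d^2}{9kT(J+2)} .$$
Since $J+2\le2\lambda$, we have for large $n$
$$\frac{10\mu R^2}\epsilon=\frac{5760\,kT^3(J+2)^2\lambda^4}d\le\frac{kT^3\lambda^8}n\le1.\tag{9}$$

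**Lemma 4.** Let Assumption 1 hold. Outside a negligible event:

(i) $f$ is $2\mu$-strongly convex and satisfies (2) with constant $10\mu$;

(ii) under A.2, $|\langle v_r-u_r,p_s\rangle|\le d/(8T)$ for all $r,s$;

(iii) $F^*\le\epsilon$, and the minimizer of $F$ has norm at most $R$.

*Proof.* All estimates below hold outside a negligible event.

(i) The covariance of $g_t$ is at most $3kI$, and that of $\nabla\ell_t$ is at most $4I$. By (3), all entries of all $\nabla\ell_t$ and $a_{t,j}$ are at most $2\lambda\le\beta$ in absolute value. A given coordinate enters $J+2$ terms of $h_t$. By Lemma 3, each contributes at most $4(\beta^2+\beta^2)$ to its Lipschitz constant. The total is at most $2\mu+8\mu$. Strong convexity comes from the first term of (8).

For the other parts, the chi-square bound gives $\|p_s\|\le R$ for all $s$, and $\|p_T\|\ge R/3$.

(ii) The vector $v_r-u_r$ is independent of $v_r+u_r$, hence of every $p_s$. Thus $|\langle v_r-u_r,p_s\rangle|\le\sqrt2\lambda R$, which is at most $d/(8T)$ by (7).

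(iii) We have $p_T\in C_T$, using (ii) under A.2. Write
$$\langle v_t,p_T\rangle=\|v_t\|^2+\langle v_t,p_T-v_t\rangle .$$
The vector $p_T-v_t$ is independent of $v_t$ and has norm at most $R$. Hence $|\langle v_t,p_T\rangle-d|\le2\lambda R$. The same holds for $u_t$. The masks $a_{t,j}$ are independent of $p_T$, so
$$|\langle a_{t,j},(p_T)_G\rangle|\le\lambda\|(p_T)_G\|,\qquad|\ell_t(p_T)|\le4\lambda R+\sqrt2\lambda\|p_T\|\le14\lambda\|p_T\| .$$
All stages are therefore closed at $p_T$. By (9), $F^*\le f(p_T)=2\mu\|p_T\|^2\le2\mu R^2\le\epsilon$. Since $f\ge2\mu\|\cdot\|^2$, the minimizer has norm at most $\|p_T\|\le R$. ∎

The next lemma shows that an accurate feasible point must be correlated with the last hidden vector.

**Lemma 5.** Let Assumption 1 hold. If $x\in C_T$ and $|\langle v_T,x\rangle|\le\lambda\|x\|$, then $f(x)>2\epsilon$.

*Proof.* Suppose $f(x)\le2\epsilon$. Then $\|x\|^2\le\epsilon/\mu\le d^2/\beta^2$, so $|\langle v_T,x\rangle|\le d/4$. Since $x\in E$, the masks cancel in the following sum:
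$$\sum_{t=1}^T\Big[\ell_t(x)+\sum_{j=0}^J2^{-j/2}\sum_{G\in\mathcal G_j}\langle a_{t,j},x_G\rangle\Big]=\frac1{\sqrt k}\Big[d-\langle v_T,x\rangle-\sum_{t<T}\langle v_t-u_t,x\rangle\Big].$$
The last sum is zero under A.1 and at most $d/4$ under A.2. The right side is thus at least $d/(2\sqrt k)$.

The left side is a linear combination of the scalar arguments of $\Phi$ in (8). The squares of its coefficients add up to $T(J+2)$. By (6) and the Cauchy–Schwarz inequality,
$$f(x)\ge\frac{d^2}{4kT(J+2)}=\frac94\,\epsilon,$$
a contradiction. ∎

## 4 Lower complexity bounds

### 4.1 Convex case

We show that a method needs order $d$ partial derivatives to pass each stage. Let $q=\lfloor d/2\rfloor$.

**Lemma 6.** Let Assumption 1 hold. Consider a method that requests at most $(T-1)q$ partial derivatives and, under A.2, at most $e^{\lambda^2/4}$ projections. On the random problem of Section 3, the probability that $F(\hat x)-F^*\le\epsilon$ tends to zero as $n\to\infty$, uniformly in the method and in $T,k$.

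*Proof.* Fix the random bits of the method.

*Step 1: a simulated run.* Divide the run into phases $t=1,\dots,T-1$ of $q$ derivative queries each, the last phase continuing until the method stops. In phase $t$, answer projection queries with $\Pi_{C_{t-1}}$, and derivative queries with the partial derivatives of
$$f_t(x)=\mu\|x\|^2+\sum_{r\le t}h_r(x)+(T-t)(J+2)\beta^2\|x\|^2 .$$
A query $(x,i)$ involves $a_{t,j}$ only through $g_t$ and the two numbers $\langle a_{t,j},x_G\rangle$ and $\langle a_{t,j},e_i\rangle$, where $i\in G\in\mathcal G_j$. Both numbers are $j$-local observations. Everything computed in phase $t$ is therefore a function of:

- the data $(u_r,v_r,a_{r,0},\dots,a_{r,J})$ with $r<t$;
- the vector $g_t$;
- at most $2q\le d$ local observations of each $a_{t,j}$.

*Step 2: test vectors.* The test vectors of phase $t$ are its derivative query points and the output, if it is produced in that phase. Under A.2, each projection query contributes two more test vectors, defined in Step 4. All of them are functions of the information listed in Step 1.

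Apply Lemma 2 to $v_t$. Apply (3) to the data of later stages and, under A.2, to $u_t$; these are independent of the test vectors of phase $t$. For each such test vector $x$, outside a negligible event,
$$|\langle v_r,x\rangle|,\ |\langle u_r,x\rangle|\le\alpha\|x\|,\qquad|\langle u_r,x\rangle|\le\lambda^2\sqrt k\,\|x\|\qquad(r\ge t),\tag{10}$$
$$|\langle v_r,x\rangle|\le\lambda\|x\|,\quad|\langle g_r,x\rangle|\le2\lambda\sqrt k\,\|x\|,\quad|\langle a_{r,j},x_G\rangle|\le\lambda\|x_G\|\qquad(r>t).\tag{11}$$
Under A.1, the last bound in (10) follows from the first, because $k\ge\sqrt n$ gives $\alpha\le\lambda^2\sqrt k$.

Index the test vectors by their phase and their position in it, using zero for positions that do not occur. There are at most $n^{O(1)}e^{\lambda^2/4}$ of them. With probability tending to one, (10) and (11) hold for all of them, and the conclusions of Lemma 4 hold too. We work on this event.

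*Step 3: the derivatives are correct.* Let $x$ be queried in phase $t$ and let $r>t$. By (10) and (11),
$$|\ell_r(x)|\le(\lambda^2+2\lambda)\|x\|\le\beta\|x\|/2 .$$
Together with the last bound in (11), this shows that stage $r$ is closed at $x$. Thus $f(x)=f_t(x)$. Since $f\ge f_t$ everywhere and both functions are differentiable, $\nabla f(x)=\nabla f_t(x)$.

*Step 4: the projections are correct.* Only A.2 needs an argument. Let $y$ be queried in phase $t$, and let $x=\Pi_{C_{t-1}}(y)$. The origin lies in the relative interior of $S_{t-1}$ and in the interior of $H_{t-1}$. By the sum rule for normal cones,
$$y-x=\zeta+\zeta',$$
where $\zeta$ is normal to $S_{t-1}$ at $x$ and $\zeta'$ is normal to $H_{t-1}$ at $x$. Choose the decomposition with the shortest $\zeta$. Let $p$ be the point of $\operatorname{conv}\{p_0,\dots,p_{t-1}\}$ nearest to $x$, so that $\|x-p\|\le\rho_0$. The two test vectors are $x-p$ and $P\zeta$.

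For $r\ge t$, Lemma 4(ii), (10) and $k\ge\lambda^6T^2$ give
$$\langle v_r-u_r,x\rangle\le\frac d{8T}+2\alpha\rho_0\le\frac d{8T}+\frac{4n}{\lambda^2T}\le\frac d{4T}.$$
Hence $x\in H_T$. Also $x\in S_{t-1}\subseteq S_T$, so $x\in C_T$.

Next, (10) gives, for $r\ge t$,
$$\langle\zeta,p_r-p_{t-1}\rangle\le2\alpha(r-t+1)\|P\zeta\|=(\rho_{t-1}-\rho_r)\|P\zeta\| .$$
Therefore
$$\langle\zeta,p_r\rangle+\rho_r\|P\zeta\|\le\langle\zeta,p_{t-1}\rangle+\rho_{t-1}\|P\zeta\|\le\langle\zeta,x\rangle .$$
The left side is the maximum of $\langle\zeta,\cdot\rangle$ over the $r$-th ball. So $\zeta$ is normal to $S_T$ at $x$. Since $H_T\subseteq H_{t-1}$, the vector $\zeta'$ is normal to $H_T$ at $x$. Hence $x=\Pi_{C_T}(y)$.

*Step 5: conclusion.* By induction on the queries, the simulated run coincides with the true one. Its output is produced in a phase $t<T$, so (11) gives $|\langle v_T,\hat x\rangle|\le\lambda\|\hat x\|$. Either $\hat x$ is infeasible, or Lemmas 4(iii) and 5 give $F(\hat x)>2\epsilon\ge F^*+\epsilon$. ∎

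**Theorem 1.** For every large $n$ there is a subspace $E\subset\mathbb R^n$ with the following property. Let $\lambda^9/\sqrt n\le\kappa\le1$. Any method that solves all admissible problems with $\psi=\delta_E$ needs, in the worst case, more than
$$\frac{n^{7/6}\kappa^{1/3}}{\log^4n}$$
partial derivatives. This holds even if the method knows $E$.

*Proof.* Use A.1, with $k$ the power of two in $[\sqrt n,2\sqrt n)$ and
$$T=\big\lfloor(\kappa\sqrt n/(2\lambda^8))^{1/3}\big\rfloor .$$
Then $kT^3\lambda^8\le\kappa n$, so (7) holds. Rescale so that $R$ and $\epsilon$ are those of Section 3. By (9), $L=\kappa\epsilon/R^2\ge10\mu$. By Lemma 4, the random problem is admissible with probability tending to one.

A method that solves the class therefore succeeds on the random problem with probability at least $1/2-o(1)$. By Lemma 6, it needs more than $(T-1)q$ partial derivatives. Finally, $T\to\infty$, and $(T-1)q$ is at least a constant times $n^{7/6}\kappa^{1/3}\lambda^{-11/3}$. ∎

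**Theorem 2.** Let $n$ be large and $\lambda^{15}/n\le\kappa\le1$. Consider a method that makes at most $n^{(\log n)/4}$ proximal calls and solves all admissible problems in which $\psi$ is the indicator of a compact convex set. In the worst case it needs more than
$$\frac{n^{6/5}\kappa^{1/5}}{\log^4n}$$
partial derivatives.

*Proof.* Use A.2, with
$$T=\big\lfloor(\kappa n/(2\lambda^{14}))^{1/5}\big\rfloor$$
and $k$ the power of two in $[\lambda^6T^2,2\lambda^6T^2)$. Again $kT^3\lambda^8\le\kappa n$, and the previous argument applies. Now $(T-1)q$ is at least a constant times $n^{6/5}\kappa^{1/5}\lambda^{-19/5}$. ∎

Enlarging $L$ enlarges the class, so the bounds for $\kappa=1$ also hold for every $\kappa\ge1$.

These results limit the smoothing approach of [1, 5] when $f$ is a general convex function accessed through partial derivatives. Suppose that some smoothing allowed all problems with $\kappa=1$ to be solved in $\tilde O(n)$ coordinate steps, each with polynomially many proximal calls. On some problems, an average step would then cost $\tilde\Omega(n^{1/5})$ partial derivatives of $f$.

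### 4.2 Strongly convex case

**Corollary 1.** Consider the problems in which $f$ satisfies (2) and is $L/5$-strongly convex. Suppose that a method guarantees
$$F(\hat x)-F^*\le\frac{F(0)-F^*}{n}$$
with probability at least $1/2$. Then it needs more than $n^{7/6}/\log^4n$ partial derivatives for $\psi=\delta_E$. It needs more than $n^{6/5}/\log^4n$ for the constraints and proximal budget of Theorem 2.

*Proof.* Choose $T$ and $k$ as in Theorems 1 and 2 with $\kappa=1$, and let $L=10\mu$. By Lemma 4(i), $f$ is $L/5$-strongly convex. Also $F^*\ge0$, and
$$F(0)=\Phi(d/\sqrt k,0)\le2d^2/k=18T(J+2)\epsilon\le n\epsilon .$$
The guarantee thus implies accuracy $\epsilon$, and Lemma 6 applies. ∎

For separable $\psi$, the same task takes $O(n\log n)$ partial derivatives [12].

## 5 Coordinate descent on a subspace

In this section $E$ is any subspace, $P=\Pi_E$ and $\psi=\delta_E$. We scale $F$ so that $L=1$. The method is an accelerated inexact proximal point scheme in the manner of [15]. Its inner solver applies the estimator of [8] to a Gaussian smoothing [19] of $f$. A similar balance between inner and outer iterations occurs for sums of nonconvex functions [2].

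### 5.1 The inner solver

Write $D_\sigma(x)=\mathbb E\,D(x+\sigma\xi)$, with $\xi\sim N(0,I_n)$. Part (iii) below is a form of the Hessian stability used in [10].

**Lemma 7.** Let $D\ge0$ be convex and satisfy (2) with $L=1$. Then:

(i) $\nabla D$ is $n$-Lipschitz, $\partial_iD$ is $\sqrt n$-Lipschitz, and $(\partial_iD)^2\le2D$. The same holds for $D_\sigma$.

(ii) $\operatorname{tr}\nabla^2D_\sigma\le n$ and $D\le D_\sigma\le D+n\sigma^2/2$.

(iii) If $\|h\|\le\sigma/(2\lambda)$, then $\nabla^2D_\sigma(x+h)\preceq2\nabla^2D_\sigma(x)+I$.

*Proof.* The gradient is $n$-Lipschitz by [17]. So the Hessian $H$ exists almost everywhere, with $H\succeq0$ and $H_{ii}\le1$. Hence $\|He_i\|^2\le\|H\|H_{ii}\le n$. A coordinate step decreases $D$ by at least $(\partial_iD)^2/2$, and $D\ge0$. Since $D_\sigma$ satisfies the same hypotheses, (i) follows.

Part (ii) follows from $H_{ii}\le1$, Jensen's inequality and the heat equation.

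For (iii), evaluate the density ratio of $N(x+h,\sigma^2I)$ to $N(x,\sigma^2I)$ at $x+h+\sigma\xi$. It equals $\exp(\langle\xi,h\rangle/\sigma+\|h\|^2/(2\sigma^2))$. This is at most $2$ unless $\langle\xi,h\rangle>\lambda\|h\|$, an event of probability at most $1/n$. On that event use $H\preceq nI$. ∎

For $z\in E$, let $x_z$ minimize $f(x)+\frac{\sqrt n}2\|x-z\|^2$ over $E$. Then $x_z=z-P\nabla f(x_z)/\sqrt n$. Define
$$D(x)=f(x)-f(x_z)-\langle\nabla f(x_z),x-x_z\rangle .$$

> **Algorithm 1.** Input: $z,w\in E$ and $\delta>0$.
> Set $\sigma=\sqrt{\delta/(8n)}$, $\eta=1/(24n\lambda^2)$, $M=\lceil3/\eta\rceil$ and $w_0=w$. Compute $\nabla f(w)$.
> For $t=0,\dots,M-1$:
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$ and $\xi\sim N(0,I_n)$.
> 2. Compute $\Delta_t=\partial_if(w_t+\sigma\xi)-\partial_if(w)$.
> 3. Set $w_{t+1}=(1-\eta)w_t+\eta\big(z-P(\nabla f(w)+n\Delta_te_i)/\sqrt n\big)$.
>
> Return $w_M$.

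**Lemma 8.** If $D(w)\le\delta$, then $D(w_M)\le\delta/2$ with probability $1-O(\lambda^{-2})$.

*Proof.* Let $\mathbb E_t$ denote expectation given the first $t$ steps. The update can be written as
$$w_{t+1}=(1-\eta)w_t+\eta x_z-h_t,\qquad h_t=\frac\eta{\sqrt n}P(\nabla D(w)+n\Delta_te_i),$$
and $\mathbb E_th_t=\eta P\nabla D_\sigma(w_t)/\sqrt n$. By Lemma 7(ii), $D_\sigma(x_z)\le\delta/16$ and $D_\sigma(w)\le17\delta/16$.

Consider a step before the first index at which $D_\sigma(w_t)>2\delta$. By Lemma 7(i) and (3),
$$\mathbb E_t[\Delta_t^2\mid i]\le12\delta,\qquad\mathbb P_t(|\Delta_t|>\lambda\sqrt\delta)\le2e^{-\lambda^2/2}.$$
If $|\Delta_t|\le\lambda\sqrt\delta$, then $\|h_t\|/(1-\eta)\le4\lambda\eta\sqrt{n\delta}\le\sigma/(2\lambda)$. In that case convexity and Lemma 7(iii) give
$$\begin{aligned}D_\sigma(w_{t+1})&\le(1-\eta)D_\sigma\Big(w_t-\frac{h_t}{1-\eta}\Big)+\frac{\eta\delta}{16}\\&\le(1-\eta)D_\sigma(w_t)+\frac{\eta\delta}{16}+X_t+Y_t,\end{aligned}\tag{12}$$
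where
$$X_t=\langle\nabla D_\sigma(w_t),\mathbb E_th_t-h_t\rangle,\qquad Y_t=h_t^T\big(2\nabla^2D_\sigma(w_t)+I\big)h_t .$$
We dropped the term $-\langle\nabla D_\sigma(w_t),\mathbb E_th_t\rangle\le0$.

The matrix in $Y_t$ has trace at most $3n$. Moreover, $\|\nabla D(w)\|^2\le2n\delta$ and $\|\nabla D_\sigma(w_t)\|^2\le4n\delta$. Averaging over $i$ yields
$$\mathbb E_tX_t=0,\qquad\mathbb E_tX_t^2\le48\eta^2n\delta^2,\qquad\mathbb E_tY_t\le84\eta^2n\delta .$$
Set $X_t=Y_t=0$ from the first index with $D_\sigma(w_t)>2\delta$ onwards. Since $M\eta^2n=O(\lambda^{-2})$, the inequalities of Doob and Markov show that, with probability $1-O(\lambda^{-2})$,
$$\max_{t\le M}\Big|\sum_{s<t}X_s\Big|\le\frac\delta{16},\qquad\sum_{s<M}Y_s\le\frac\delta8,$$
and $|\Delta_t|\le\lambda\sqrt\delta$ at all steps before that index.

On this event, summation by parts gives $|\sum_{s<t}(1-\eta)^{t-1-s}X_s|\le\delta/8$. Unrolling (12), we obtain inductively
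$$D_\sigma(w_t)\le\tfrac{17}{16}(1-\eta)^t\delta+\tfrac5{16}\delta<2\delta\qquad(t\le M).$$
For $t=M$ the bound is below $\delta/2$, and $D\le D_\sigma$. ∎

### 5.2 Acceleration and the optimal exponents

> **Algorithm 2.** Set $x_0=b_0=0$, $A_s=s(s+1)/(4\sqrt n)$ and $\omega_s=A_{s+1}-A_s$.
> For $s=0,\dots,K-1$:
> 1. Set $z=(A_sx_s+\omega_sb_s)/A_{s+1}$. If $P\nabla f(z)=0$, return $z$.
> 2. Start from $w=z$ and $\delta=\frac12\|P\nabla f(z)\|^2$. Repeat $\lceil4\log_2n\rceil+6$ times: replace $w$ by the output of Algorithm 1, then halve $\delta$.
> 3. Set $x=z-P\nabla f(w)/\sqrt n$ and $g=P\nabla f(x)$. If $\|g+\sqrt n(x-z)\|>\sqrt n\|x-z\|$, go back to step 2.
> 4. Set $x_{s+1}=x$ and $b_{s+1}=b_s-\omega_sg$.
>
> Return $x_K$.

**Theorem 3.** Let $K=\lceil\sqrt{2\kappa}\,n^{1/4}\rceil$. On every admissible problem with $\psi=\delta_E$, Algorithm 2 returns a point of accuracy $\epsilon$. Its expected number of partial derivatives is
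$$O\big((n+n^{5/4}\sqrt\kappa)\log^3n\big).$$

*Proof.* Let $r=\|z-x_z\|$. The proximal subproblem is $\sqrt n$-strongly convex and $2n$-smooth on $E$, so
$$\sqrt n\,r\le\|P\nabla f(z)\|\le2nr .$$
The initial $\delta$ in step 2 therefore satisfies $D(z)\le nr^2/2\le\delta\le2n^2r^2$. By Lemma 8, all the halvings succeed with probability $1-O(1/\lambda)\ge1/2$. In that case
$$\|x-x_z\|\le\frac{\|\nabla D(w)\|}{\sqrt n}\le\sqrt{2D(w)}\le\frac r{4n}.$$
The vector $g+\sqrt n(x-z)$ is the gradient of the subproblem at $x$. Its norm is at most $r/2\le\sqrt n\|x-z\|$, so $x$ is accepted. Each outer iteration thus costs $O(n\lambda^3)$ partial derivatives in expectation.

Acceptance is equivalent to $\|g\|^2\le2\sqrt n\langle g,z-x\rangle$. Using convexity at $x_{s+1}$ and $\sqrt n\,\omega_s^2\le A_{s+1}$, we get
$$\begin{aligned}A_{s+1}(f(x_{s+1})-F^*)-A_s(f(x_s)-F^*)&\le A_{s+1}\langle g,x_{s+1}-z\rangle+\omega_s\langle g,b_s-x^*\rangle\\&\le\tfrac12\|b_s-x^*\|^2-\tfrac12\|b_{s+1}-x^*\|^2,\end{aligned}$$
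where $x^*$ is a minimizer with $\|x^*\|\le R$. Summing gives $f(x_K)-F^*\le2\sqrt nR^2/K^2\le\epsilon$. ∎

Stopping at twice this bound on the expected cost gives a method in the sense of Definition 1.

**Corollary 2.** Call $\theta$ *attainable* for a class of functions $\psi$ if, for some constant $c$, some method solves the corresponding admissible problems, for all $n\ge2$ and $\kappa>0$, with
$$O\big((n+n^\theta\sqrt\kappa)\log^c(n+\kappa)\big)$$
partial derivatives and a number of proximal calls polynomial in $n+\kappa$. The least attainable exponent is $5/4$ for indicators of subspaces. It is $3/2$ for proper closed convex functions.

*Proof.* The exponent $3/2$ is attained by [3]. The exponent $5/4$ is attained by Theorem 3, using [3] for bounded $n$.

Suppose that $\theta$ is attainable. We may assume $\theta\ge1$. For $\kappa=n^{2-2\theta}$, the method uses $\tilde O(n)$ partial derivatives. If $\theta<5/4$, Theorem 1 requires $n^{1+(5-4\theta)/6}/\log^4n$ of them for subspaces. If $\theta<3/2$, Theorem 2 requires $n^{1+(3-2\theta)/5}/\log^4n$ for general $\psi$. Each is a contradiction for large $n$. ∎

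## 6 Conclusions

The dependence on separability in the theory of coordinate descent cannot be removed by a better algorithm that uses only partial derivatives and proximal steps. A single known subspace constraint raises the complexity by a power of the dimension, even for well-conditioned problems. Among bounds $\tilde O(n+n^\theta\sqrt\kappa)$ valid for all $\kappa$, the best exponent is $5/4$ for subspaces. For general regularizers it is $3/2$, the exponent of the full gradient method. The present results do not determine the exact complexity at $\kappa=1$, or the complexity for quadratic $f$.

## Appendix

**Proof of Lemma 1.** Let $U\in\mathbb R^{n\times d}$ have independent $N(0,1/n)$ entries, and let $E$ be its range. With probability tending to one, $U$ has rank $d$ and $\|U\|\le2$.

Fix $j$ and put $m=\lceil n/2^j\rceil$. If $m>d$, there is nothing to prove. Otherwise, consider pairs $(Q,Z)$ of matrices with orthonormal columns, where $Z\in\mathbb R^{d\times m}$ and the columns of $Q\in\mathbb R^{n\times d}$ are $j$-local. Put
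$$e(Q,Z)=\|(I-QQ^T)UZ\|_F .$$
For a fixed pair, $n\,e(Q,Z)^2$ is chi-square with $(n-d)m\ge0.9nm$ degrees of freedom. Since $\mathbb Ee^{-\chi_1^2}=3^{-1/2}$, Markov's inequality gives
$$\mathbb P\big(e(Q,Z)\le\sqrt m/2\big)\le e^{nm/4}\,3^{-0.45nm}\le e^{-nm/5}.$$

A pair is described by one group for each column of $Q$, and by at most $3dm$ numbers in $[-1,1]$. Divide $[-1,1]$ into intervals of length $n^{-3}$, and choose one pair from each nonempty cell. The number of representatives is at most
$$n^d(2n^3)^{3dm}\le e^{11dm\lambda}\le e^{0.055nm}.$$
By a union bound, with probability tending to one, all representatives for all $j$ satisfy $e(Q,Z)>\sqrt m/2$.

Within a cell, $Q$ and $Z$ vary by at most $n^{-2}$ in Frobenius norm. So $e(Q,Z)$ varies by at most $4n^{-2}\sqrt m+2n^{-2}\le\sqrt m/4$. We can therefore fix $U$ of rank $d$, with $\|U\|\le2$, such that $e(Q,Z)>\sqrt m/4$ for all $j$ and all pairs.

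Now let $X$ and $W$ be as in the lemma, and suppose that $\dim W\ge m$. The groups are disjoint, so $X$ has an orthonormal basis of $j$-local vectors. Extend it to $d$ such vectors, forming $Q$. Choose $Z$ so that the columns of $UZ$ lie in $W$. Each of these columns has norm at most $2$, and hence distance at most $1/4$ from $X$. Thus $e(Q,Z)\le\sqrt m/4$, a contradiction. ∎
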